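# Exponential Plateaus and Permanent Traps of Muon in Deep LoRA-Style Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral gradient descent (SpecGD), the momentum-free form of Muon, is expected to leave the origin of a matrix factorization problem at constant speed. Kang et al. (2026) analyze this uniform growth for two LoRA factors in continuous time, and their experiments suggest that with $L$ factors every singular value grows like $t^L$. We show that this law fails for the algorithm at large depth. Take any invertible $2\times2$ target, arbitrarily weak gradient noise, and any constant step size $\eta=O(1/L)$. From a small LoRA initialization, SpecGD then keeps the product below $2^{-L}$ for $e^{\Omega(L)}$ steps with high probability, whereas the law predicts learning in about $1/\eta$ steps. The cause is an inward drift governed by a Bessel function. Without noise, SpecGD at large depth stays near the origin forever with a probability that does not vanish as $\eta\to0$. In contrast, uniform growth holds at depths two and three. For orthogonal initialization of scale $\gamma$, we prove that it first fails at the asymptotically sharp threshold $\eta L/\gamma=\pi$.

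## 1. Introduction

Gradient descent leaves the origin of a deep linear network slowly, because each gradient is a product of small factors. Muon (Jordan et al., 2024) discards the singular values of its updates and so appears to remove this obstacle. Without momentum it becomes SpecGD,
$$W\leftarrow W-\eta\,\mathcal T(\nabla f(W)),$$
where $\mathcal T(M)=UV^\top$ for a compact SVD $M=USV^\top$, and $\mathcal T(0)=0$.

Kang et al. (2026) apply this update separately to the two factors of a low-rank adapter (LoRA; Hu et al., 2022). One factor starts at zero and the other is small and random. In the continuous-time flow, they find that the square roots of all singular values grow at nearly unit speed. Their appendix runs SpecGD with $L\le5$ factors, one of them initialized at zero, and observes growth of order $t^L$. They leave discrete time and more general architectures as future work.

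The natural extension of their theorem would state that $\sigma_i^{1/L}\approx\eta k$ after $k$ steps. The number of steps to leave the origin would then be about $1/\eta$, however deep the product and however small the initialization. We determine several limits of this extension. Our contributions are the following.

**Exponential Lower Bound.** At rank two, under arbitrarily weak noise, leaving the origin from a small LoRA initialization takes $e^{\Omega(L)}$ steps with high probability (Theorem 5.4). This holds for every step size $\eta=O(1/L)$.

**Permanent Traps.** With exact gradients and large fixed depth, SpecGD converges to a two-cycle near the origin with probability bounded below as $\eta\to0$. At higher rank, two singular values can stall while the others grow. At rank two and depth at most three, uniform growth holds (Theorem 6.1).

**A Sharp Threshold.** For orthogonal initialization of scale $\gamma$ and large depth, growth is uniform with probability tending to one if $\eta L/\gamma<\pi$. Just above $\pi$, the run is trapped with probability tending to one (Theorem 6.2).

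## 2. Related Works

**Uniform Spectral Growth.** Besides Kang et al. (2026), equal-rate learning is studied under alignment assumptions by Dragutinović et al. (2026) and Rhee et al. (2026). Ma et al. (2026) prove condition-number-free convergence for symmetric factorization with decaying step sizes.

Two recent works treat arbitrary depth. Sabanayagam and Lucey (2026) show that the aligned, balanced flow raises a singular value from $s$ to $b$ in time $b^{1/L}-s^{1/L}$. Jacobs and Burkholz (2026) average the aligned flow over gradient noise and recover sequential learning. Their escape time also stays bounded as the initialization vanishes. Our lower bound comes from misalignment at a finite step size, which both reductions exclude.

**Failures of Orthogonalized Optimizers.** Constant steps cause oscillation near a minimizer (Gonon et al., 2026), and Muon can fail on nonsmooth convex functions (Parshakova et al., 2026). The closest precedent is the observation of Rhee et al. (2026) that two scalar factors of opposite signs can oscillate across the origin. LoRA initialization removes this sign obstruction, since the zero factor takes the correct sign in its first step. In our examples all determinants have the correct sign.

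**Lower Bounds in Depth.** Shamir (2019) proves that gradient descent on scalar deep linear networks needs exponentially many steps. His mechanism is exponentially small gradients, whose size is irrelevant to SpecGD.

**Circle Maps.** Our fast variable follows the classical sine map. The expansion of a noisy map in Bessel functions is borrowed from Rechester and White (1980), who used it for diffusion in the standard map.

## 3. Motivating Observation: A Cycle at Depth Four

Identify $\mathbb R^2$ with $\mathbb C$, and let the target $Y$ be positive definite. Suppose that factor $l$ is multiplication by $\eta w_l$, with $w_l\neq0$. Near the origin the residual is close to $Y$. Replacing it by $Y$ turns SpecGD into the *core map*
$$w_l^+=w_l+d_l,\qquad d_l=\prod_{j\ne l}\frac{\bar w_j}{|w_j|}.\tag{1}$$
This map depends on neither $Y$ nor $\eta$. Put
$$\rho_l=|w_l|,\qquad \Theta=\sum_l\arg w_l \pmod{2\pi},$$
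$$R(\rho,\psi)=|\rho+e^{i\psi}|,\qquad \Phi(\rho,\psi)=\arg(\rho+e^{i\psi}).$$
In these variables, (1) reads
$$\rho_l^+=R(\rho_l,\Theta),\qquad \Theta^+=\Theta-\sum_l\Phi(\rho_l,\Theta).\tag{2}$$

Uniform growth is the orbit $\Theta=0$, on which every radius gains one unit per step. Off this orbit, all $L$ layers correct the same angle at once, and they can overshoot. For $L=4$ and equal radii, the states
$$(\rho,\cos\Theta)=\left(\tfrac37,\tfrac17\right)\quad\text{and}\quad\left(\tfrac87,-\tfrac{13}{14}\right)$$
are exchanged. Each factor turns by $60^\circ$, so any three together reverse the update of the fourth. Such cycles exist at every larger depth.

**Proposition 3.1 (Two-cycles).** *Let $L\ge4$, $\phi=\pi/(L-1)$ and $\lambda>0$. Define $\rho$ and $\Theta$ by $e^{i\Theta}/\rho=\lambda e^{i\phi}-1$. Every state with all radii $\rho$ and angle $\pm\Theta$ has period two under (1). The derivative of the second iterate preserves $\{(id_lx_l)_l:x\in\mathbb R^L\}$. It acts on $x$ by a symmetric matrix $M_*$ with eigenvalues $\cos^2\phi$ and*
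$$m(\lambda)=\big(L-(L-1)\lambda\cos\phi\big)\big(L-(L-1)\lambda^{-1}\cos\phi\big).$$

See Appendix B.1 for the proof. We call the cycle *attracting* if $|m(\lambda)|<1$. This holds, for example, at $\lambda=L/((L-1)\cos\phi)$.

> **Key Question.** *Does SpecGD meet such obstructions from a random LoRA initialization, and how long do they delay learning?*

## 4. Theoretical Setup

**Notation.** We write $\|\cdot\|$ for the spectral norm and $\sigma_i(\cdot)$ for the $i$-th largest singular value. We put $W_{j:i}=W_j\cdots W_i$, with empty products equal to $I$.

### 4.1 Problem Setup

We minimize $\frac12\|W-Y\|_F^2$, where $W=W_{L:1}$ and all matrices are $r\times r$. The target is $Y=\mathrm{Diag}(\sigma_1,\dots,\sigma_r)$ with $\sigma_1\ge\dots\ge\sigma_r>0$. SpecGD updates all factors simultaneously:
$$W_l(k+1)=W_l(k)+\eta\,\mathcal T\big(W_{L:l+1}(k)^\top E(k)\,W_{l-1:1}(k)^\top\big),\tag{3}$$
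where $E(k)=Y+\Xi(k)-W(k)$.

The full-batch algorithm has $\Xi=0$. We call the noise *admissible* if the $\Xi(k)$ are i.i.d., independent of the initialization, and have a $C^2$ density supported in $\{\|\Xi\|\le\sigma_r/4\}$. It may be centered and arbitrarily small.

*LoRA initialization* is the scheme of Kang et al. (2026): $W_L(0)=0$ and $W_l(0)=\gamma N_l$ for $l<L$, where the $N_l$ have independent standard Gaussian entries. By orthogonal invariance, our results for this scheme also hold for non-diagonal targets with the same singular values.

**Definition 4.1.** For $\varepsilon\in(0,1)$, a run is *$\varepsilon$-uniform* if
$$|\sigma_i(W(k))^{1/L}-\eta k|\le\varepsilon\quad\text{for all } i \text{ and all } k \text{ with }\eta k\le(1-\varepsilon)\sigma_r^{1/L}.$$
A run is *trapped* if its even and odd iterates converge and $\|W_l(k)\|\le\eta L$ for all $l$ and $k$.

An orthogonal change of hidden coordinates, $W_l\mapsto Q_lW_lQ_{l-1}^\top$ with $Q_0=Q_L=I$, commutes with (3). It preserves $W$ and the singular values of every factor. We use it to assume that $\det N_l>0$ for all $l<L$.

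## 5. Exponential Plateau of Singular Values

Throughout this section, $r=2$.

### 5.1 Rank Two Yields Planar Dynamics

**Core Variables.** Every real $2\times2$ matrix acts as $z\mapsto wz+a\bar z$ for unique $w,a\in\mathbb C$. We denote it by $[w,a]$ and call $\mathrm{cf}([w,a])=w$ its conformal part. Its singular values are $|w|+|a|$ and $\big||w|-|a|\big|$, and its determinant is $|w|^2-|a|^2$.

Write $W_l=\eta[w_l,a_l]$, and define $\rho_l$ and $\Theta$ as in Section 3. Set
$$\nu=\sum_l\frac{|a_l|}{\rho_l},\qquad \Delta=\max_l\rho_l-\min_l\rho_l,\qquad \psi=\Theta-\arg\mathrm{cf}(E).$$

**Lemma 5.1 (Reduction).** *Suppose $\nu\le1/8$ and $\det E>0$. Then one step of (3) leaves every $a_l$ unchanged, and*
$$w_l^+=\frac{w_l}{\rho_l}\big(\rho_l+e^{-i\psi_l}\big)\quad\text{with}\quad|\psi_l-\psi|\le4\nu.$$
*In particular, $\rho_l^+=R(\rho_l,\psi_l)$ and $\Theta^+=\Theta-\sum_l\Phi(\rho_l,\psi_l)$.*

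The two singular values of a factor therefore move at exactly equal rates while the determinants stay positive. The question is whether their common rate is positive.

### 5.2 From Small Initialization to a Barrier

The argument has three steps, all proved in Appendix A.

- **Initial steps** (Lemma 5.2). After two updates, all radii are of order one, whatever the step size.
- **Bessel drift** (Lemma 5.3). At radius $L/K$, the mean radial speed is negative for suitable constants $K$.
- **Plateau** (Theorem 5.4). The radii must cross a band of width $\Omega(L)$ against this drift.

#### 5.2.1 Initial Steps

**Lemma 5.2.** *Under LoRA initialization, put $\alpha=(\gamma/\eta)\sum_{l<L}\|N_l\|$. Suppose $\|E(k)-Y\|\le\sigma_2/3$ for $k=0,1$. Then at time $2$,*
$$\sum_l|a_l|\le\alpha,\qquad|\rho_l-1|\le\alpha\quad(l<L),\qquad1\le\rho_L\le2.$$

#### 5.2.2 Bessel Drift

Let $\xi_j=-\arg\mathrm{cf}(Y+\Xi(j))$. When all radii are close to $L/K$, the angle approximately follows the chain
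$$\vartheta_{j+1}=\vartheta_j-K\sin(\vartheta_j+\xi_j),\tag{4}$$
and the radii change by about $\cos(\vartheta_j+\xi_j)$. Let $J_q$ denote the Bessel function of the first kind.

**Lemma 5.3.** *For admissible noise, there is a constant $S$ such that, for all $K>0$ and all $\vartheta_0$,*
$$\Big|\,\mathbb E\cos(\vartheta_2+\xi_2)-|\mathbb Ee^{i\xi_0}|^2J_1(K)\Big|\le S^2K^{-2/3}.$$
*Consequently, there are arbitrarily large $K$ with $\sup_{\vartheta_0}\mathbb E\cos(\vartheta_2+\xi_2)<0$.*

#### 5.2.3 Main Result: Exponential Plateau

**Theorem 5.4.** *Fix a rank-two target $Y$, an admissible noise law, and $C_0>0$. There are $c,C>0$ such that the following holds. For all $L\ge2$, $0<\eta\le C_0/L$, $\gamma>0$ and $T\ge1$, SpecGD from LoRA initialization satisfies*
$$\mathbb P\Big(\max_{k\le T}\max_l\|W_l(k)\|>\tfrac12\Big)\le CT\Big(e^{-cL}+\sqrt{L\gamma/\eta}\Big).$$

**Corollary 5.5.** *If $\gamma\le\eta e^{-2cL}/L$, then with probability at least $1-2Ce^{-cL/2}$,*
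$$\|W(k)\|\le2^{-L}\qquad\text{for all }k\le e^{cL/2}.$$

**Implication.** At $\eta=L^{-2}$, uniform growth predicts that the target is reached in about $L^2$ steps. Corollary 5.5 shows that the loss barely moves for exponentially many steps. Polynomially small initialization already gives arbitrary polynomial delays: if $\gamma\le\eta L^{-2p-3}$, the plateau lasts $L^p$ steps with probability $1-O(1/L)$.

The range $\eta=O(1/L)$ is the natural one, since an aligned step at factor norm one multiplies the product by about $e^{\eta L}$. Reducing $\eta$ does not remove the barrier, because a small initialization starts the radii at order one in units of $\eta$.

## 6. Convergence Analysis of Full-Batch SpecGD

We now set $\Xi=0$. In this case the delay can be infinite.

**Theorem 6.1 (LoRA initialization).** *There is an absolute constant $L_0$ with the following properties.*

1. **Uniform growth at small depth.** *Let $r=2$ and $L\in\{2,3\}$. For every $\varepsilon$, the probability of an $\varepsilon$-uniform run tends to one as $\eta\to0$ and $\gamma/\eta\to0$. This remains true under noise whose amplitude also tends to zero.*
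2. **Permanent traps.** *Let $r=2$ and $L\ge L_0$. For every $Y$, there are $p,\eta_0>0$ such that, for all $0<\gamma\le\eta\le\eta_0$, the run is trapped with probability at least $p$.*
3. **A split spectrum.** *Let $r\ge3$, $Y=\sigma I$ and $L\ge L_0$. With positive probability over the $N_l$, for every $0<t<\sigma^{1/L}$,*
$$\lim_{\eta\to0}\lim_{\gamma\to0}\big(\sigma_i(W(\lfloor t/\eta\rfloor))\big)_{i\le r}=(t^L,\dots,t^L,0,0).$$

Part 2 rules out uniform growth with probability tending to one, even at fixed depth and with exact gradients.

One can instead try to start outside the barrier. For orthogonal initialization (Saxe et al., 2014), we determine how far out is enough.

**Theorem 6.2 (The threshold $\pi$).** *Let $r=2$, or let $r$ be even and $Y=\sigma I$. Initialize $W_l(0)=\gamma O_l$, with $O_1,\dots,O_L$ independent and uniform on $SO(r)$. Fix $K=\eta L/\gamma$.*

1. *If $K<\pi$, then $\displaystyle\lim_{L\to\infty}\liminf_{\eta\to0}\mathbb P(\text{the run is }\varepsilon\text{-uniform})=1$ for every $\varepsilon$.*
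2. *If $\pi<K\le\sqrt{\pi^2+1}$, then $\displaystyle\lim_{L\to\infty}\liminf_{\eta\to0}\mathbb P(\text{the run is trapped})=1$.*

Both theorems are proved in Appendix C, using the following lemmas from Appendix B. Consider an orbit of the core map on which no $w_l$ vanishes. It *escapes* if $\Theta\to0$, in which case all radii tend to infinity. It is *captured* if it converges to an attracting cycle and its radii never exceed $L/2$.

**Stability of the Two Outcomes.** Each outcome persists under the true algorithm.

**Lemma 6.3 (Transfer).** *Fix $r=2$, $L$, $Y$, $\varepsilon$ and a state $w^0$. Start (3) from $W_l=\eta[w_l,a_l]$, with $(w,a,\eta)$ sufficiently close to $(w^0,0,0)$.*

1. *If the core orbit of $w^0$ escapes, the run is $\varepsilon$-uniform. This also holds when $\sup_k\|\Xi(k)\|$ is sufficiently small.*
2. *If the core orbit of $w^0$ is captured, the full-batch run is trapped.*

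**Escape and Capture.** It remains to decide the outcome for the core map.

**Lemma 6.4 (Escape).** *If $|\Theta|\le\pi/2$, all $\rho_l\ge1$, and $\sum_l(1+\rho_l)^{-1}\le3/2$, the orbit escapes. The set of escaping states is open.*

**Lemma 6.5 (Capture).** *Let $\pi<K\le\sqrt{\pi^2+1}$ and $\theta_*=\arcsin(\pi/K)$. There is $\delta>0$ such that, for every $A$ and all sufficiently large $L$, every state with*
$$\max_l|\rho_l-L/K|\le A,\qquad\big||\Theta|-\theta_*\big|\le\delta$$
*is captured.*

**Lemma 6.6 (Reachability).** *For every sufficiently large $L$, there is $\theta^\circ\in(0,\pi/2)$ such that states with radii $(1,\dots,1,2)$ and angle $\theta^\circ$ are captured.*

## 7. Conclusion

Orthogonalization removes vanishing gradients, but it does not remove plateaus of length exponential in the depth. The layers overcorrect their common misalignment, which creates an inward drift and attracting cycles at a distance proportional to the step size. An extension of uniform growth to deep products must therefore restrict the initialization or the step sizes.

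Our results concern constant steps, exact orthogonalization and no momentum, and we have not estimated $c$ or $L_0$. We do not know whether LoRA initialization reaches the cycles at every depth $L\ge4$. We also do not know whether Theorem 5.4 holds without noise or at higher rank.

## References

- Dragutinović, S., Zhang, Y., and Ranganath, R. To use or not to use Muon: How simplicity bias in optimizers matters. arXiv:2603.00742, 2026.
- Gonon, A., Muşat, A.-A., and Boumal, N. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.
- Hu, E. J., et al. LoRA: Low-rank adaptation of large language models. ICLR, 2022.
- Jacobs, T. and Burkholz, R. From parallel to sequential: Small-batch noise restores simplicity bias of Muon. arXiv:2610.16868, 2026.
- Jordan, K., et al. Muon: An optimizer for hidden layers in neural networks. 2024.
- Kang, C., Yun, J., Shin, B., Cho, Y., and Yun, C. Uniform spectral growth and convergence of Muon in LoRA-style matrix factorization. arXiv:2602.06385, 2026.
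- Landau, L. J. Bessel functions: Monotonicity and bounds. *J. London Math. Soc.* 61:197–215, 2000.
- Ma, J., Huang, Y., Chi, Y., and Chen, Y. Preconditioning benefits of spectral orthogonalization in Muon. arXiv:2601.13474, 2026.
- Parshakova, T., Khaled, A., Crawshaw, M., Garrigos, G., and Gower, R. M. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.
- Rechester, A. B. and White, R. B. Calculation of turbulent diffusion for the Chirikov–Taylor model. *Phys. Rev. Lett.* 44:1586, 1980.
- Rhee, M., Simon, J., and Karkada, D. Muon learns balanced solutions in matrix factorization without slow saddle-to-saddle dynamics. arXiv:2606.30509, 2026.
- Sabanayagam, M. and Lucey, S. Optimizer geometry sets the pace: Spectral learning dynamics in matrix factorization. arXiv:2610.04249, 2026.
- Saxe, A. M., McClelland, J. L., and Ganguli, S. Exact solutions to the nonlinear dynamics of learning in deep linear neural networks. ICLR, 2014.
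- Shamir, O. Exponential convergence time of gradient descent for one-dimensional deep linear neural networks. COLT, 2019.

# Supplementary Materials

## A. Exponential Plateau

### A.1 Planar Reduction

The product rule is $[w,a][w',a']=[ww'+a\bar a',\,wa'+a\bar w']$. The matrix $[\rho,a]$ is symmetric positive definite when $\rho>|a|$. Hence, if $|w|>|a|$, the polar decomposition gives
$$\mathcal T([w,a])=[w/|w|,0].$$
We always have $|\mathrm{cf}(M)|\le\|M\|$, and $\|M\|<2|\mathrm{cf}(M)|$ when $\det M>0$. This yields the following fact.

**(P)** If $\det M,\det M'>0$ and $\|M'-M\|\le x\|M\|$ with $x<1/2$, then $\mathcal T(M)$ and $\mathcal T(M')$ are rotations whose angles differ by at most $\arcsin(2x)$.

**Proof of Lemma 5.1.** Let $G_l$ be the argument of $\mathcal T$ in (3). Its determinant is positive, so the update is a rotation and $a_l$ is unchanged.

Each $W_j/(\eta\rho_j)$ is a rotation plus a matrix of norm $|a_j|/\rho_j$. Let $M$ be obtained from $G_l/\prod_{j\ne l}(\eta\rho_j)$ by keeping only these rotations. Then
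$$\Big\|G_l\Big/\prod_{j\ne l}(\eta\rho_j)-M\Big\|\le(e^\nu-1)\|E\|=(e^\nu-1)\|M\|.$$
Moreover,
$$\arg\mathrm{cf}(M)=\arg\mathrm{cf}(E)-\sum_{j\ne l}\arg w_j=\arg w_l-\psi.$$
Apply (P), noting that $\arcsin(2(e^\nu-1))\le\pi(e^\nu-1)\le4\nu$. ∎

**Proof of Lemma 5.2.** Put $N=N_{L-1:1}$. At time $0$, only $W_L$ has a nonzero gradient. At time $1$, all gradients have positive determinant. For $l<L$, the matrix $W_l(2)/\eta$ is thus a rotation plus $(\gamma/\eta)N_l$. Also,
$$W_L(2)/\eta=\mathcal T(E(0)N^\top)+\mathcal T(E(1)N^\top),$$
so $a_L=0$ and $\rho_L\le2$.

For $k=0,1$,
$$\|(E(k)-Y)N^\top\|\le\|(E(k)-Y)Y^{-1}\|\,\|YN^\top\|\le\tfrac13\|YN^\top\|.$$
By (P), both summands are within angle $\arcsin(2/3)<\pi/3$ of $\mathcal T(YN^\top)$. Hence $\rho_L\ge1$. ∎

### A.2 Bessel Drift

We use three classical facts:

- The Jacobi–Anger expansion $e^{iz\sin x}=\sum_{q\in\mathbb Z}J_q(z)e^{iqx}$.
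- The bound $|J_q(z)|\le|z|^{-1/3}$ for all integers $q$ and real $z\ne0$ (Landau, 2000, with the better constant $0.786$).
- The asymptotic formula $J_1(K)=\sqrt{2/(\pi K)}\cos(K-3\pi/4)+O(K^{-3/2})$.

**Proof of Lemma 5.3.** The variable $\mathrm{cf}(Y+\Xi)$ has a $C^2$ density. It is supported in the disk of radius $\sigma_2/4$ about $(\sigma_1+\sigma_2)/2$. So $\xi_0$ has a $C^2$ density on the circle, and $|\xi_0|\le\arcsin(1/4)$. The coefficients $g_q=\mathbb Ee^{iq\xi_0}$ therefore satisfy
$$S:=\sum_q|g_q|<\infty,\qquad g_1\ne0.$$

Put $p_j(n)=\mathbb Ee^{in\vartheta_j}$. Since $\xi_j$ is independent of $\vartheta_j$, the expansion gives
$$p_{j+1}(n)=\sum_qJ_q(nK)\,p_j(n-q)\,g_{-q}.$$
For $j=0$ and $n\ne0$, Landau's bound yields $|p_1(n)|\le SK^{-1/3}$.

For $j=1$ and $n=1$, the term $q=1$ equals $J_1(K)g_{-1}$. The other terms have total modulus at most $S^2K^{-2/3}$. The estimate now follows from
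$$\mathbb E\cos(\vartheta_2+\xi_2)=\mathrm{Re}\big(p_2(1)g_1\big).$$

For large $K\in7\pi/4+2\pi\mathbb N$, the main term is negative and of order $K^{-1/2}$. It thus dominates the error. ∎

### A.3 Proof of Theorem 5.4

By Lemma 5.3, fix $K\ge4C_0$ and $b\in(0,1/2]$ with
$$\sup_{\vartheta_0}\mathbb E\cos(\vartheta_2+\xi_2)\le-2b.$$
Put $H=L/K$ and $\omega=\sqrt{32L\gamma/\eta}$. Constants below depend only on $Y$, the noise law and $C_0$. By enlarging $C$, we may assume that $L$ is large and that $T\omega\le1/2$.

For large $L$ we have $\eta(H+5)\le1/2$ and $2^{-L}\le\sigma_2/12$. Whenever all factors have norm at most $1/2$, it follows that $\|E-Y\|\le\sigma_2/3$, and so $\det E>0$. Note also that every radius changes by at most one in every step.

Let $\mathcal F_k$ be generated by the initialization and $\Xi(0),\dots,\Xi(k-1)$. By the Chernoff bound, $\sum_l\|N_l\|_F^2\le16L$ with probability at least $1-e^{-2L}$. Condition on such an initialization. Then
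$$\alpha\le4L\gamma/\eta=\omega^2/8.$$
All factors have norm at most $\eta$ at times $0$ and $1$, so Lemma 5.2 applies.

**Step 1: The reduction remains valid.** Let $\tau$ be the first $k\ge2$ at which one of the following occurs:

- (a) $\rho_1(k)>H$;
- (b) $k\ge3$ and $|\sin\psi(k-1)|<2\omega$.

This is a stopping time. We claim that, for $2\le k\le T$ with $k<\tau$,
$$\sum_l|a_l(k)|\le\frac{\omega^2}8,\qquad\min_l\rho_l(k)\ge\omega,\qquad\Delta(k)\le1+k\omega\le2.\tag{5}$$

Lemma 5.2 gives the case $k=2$. Suppose (5) holds at a time $k<\tau$. Then $\nu\le\omega/8$ and $\|W_l(k)\|\le\eta(H+3)\le1/2$. So Lemma 5.1 applies, with $|\psi_l-\psi|\le\omega/2$.

The function $R$ is $1$-Lipschitz in each argument, so $\Delta(k+1)\le\Delta(k)+\omega$. If $k+1<\tau$, then $\rho_l(k+1)\ge|\sin\psi_l(k)|\ge\omega$. This proves (5). It also shows that it suffices to bound $\mathbb P(\tau\le T)$.

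Given $\mathcal F_k$, with $k<\tau$ and $k\le T$, the variable $\mathrm{cf}(E(k))$ has bounded density and bounded support. The event $|\sin\psi(k)|<2\omega$ confines it to a strip of width $O(\omega)$ determined by $\mathcal F_k$. Hence stopping through (b) by time $T$ has probability $O(T\omega)$.

**Step 2: The drift is negative in a band.** Let $h\in(0,1/2)$ be a constant, to be chosen. Suppose $2\le k\le T$, $k<\tau$ and $\rho_1(k)\ge(1-h)H$.

At times $j=k,k+1,k+2$, all radii lie in $[(1-h)H-4,\,H+4]$, whatever the noise. Lemma 5.1 therefore applies successively at these times, with $\nu=O(1/L)$ and $\|W(j)\|\le2^{-L}$. Thus
$$\psi_l(j)=\Theta(j)+\xi_j+O(1/L).$$
Use $\Phi(\rho,\psi)=\rho^{-1}\sin\psi+O(\rho^{-2})$ and $R(\rho,\psi)=\rho+\cos\psi+O(\rho^{-1})$. We obtain
$$\Theta(j+1)=\Theta(j)-K\sin(\Theta(j)+\xi_j)+O(h+1/L),$$
$$\rho_1(j+1)-\rho_1(j)=\cos(\Theta(j)+\xi_j)+O(1/L).$$

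Compare this with the chain (4), started at $\Theta(k)$ and driven by the same noise. Its update is $(1+K)$-Lipschitz, so after two steps the angles differ by $O(h+1/L)$. For a small constant $h$ and all large $L$, we conclude that
$$\mathbb E\big[\rho_1(k+3)-\rho_1(k+2)\mid\mathcal F_k\big]\le-b.\tag{6}$$

**Step 3: Crossing the band is unlikely.** For $2\le k\le T$, define
$$D_k=\mathbf 1\{k<\tau,\ \rho_1(k)\ge(1-h)H\}\,\big(\rho_1(k+3)-\rho_1(k+2)+b\big).$$
Then $|D_k|\le2$, and $D_k$ is $\mathcal F_{k+3}$-measurable. By (6), $\mathbb E[D_k\mid\mathcal F_k]\le0$. Along each residue class modulo three, the $D_k$ are thus supermartingale differences. Azuma's inequality, applied to each class, gives for fixed $s$ and $n$
$$\mathbb P\Big(\sum_{k=s}^{s+n-1}D_k\ge bn\Big)\le3e^{-b^2n/72}.\tag{7}$$

Suppose that $\tau\le T$ and (a) occurs at $\tau$. Let $s$ be the least time such that $\rho_1\ge(1-h)H$ throughout $[s,\tau]$. Since $\rho_1(2)\le2$, we have $s\ge3$ and $\rho_1(s)\le(1-h)H+1$. Hence $n=\tau-s\ge hH-1$, and
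$$\sum_{k=s}^{\tau-1}D_k=\rho_1(\tau+2)-\rho_1(s+2)+bn\ge hH-5+bn\ge bn.$$
Summing (7) over $s\le T$ and $n\ge hH-1$ bounds the probability of this event by $CTe^{-cL}$. ∎

Corollary 5.5 follows by taking $T=e^{cL/2}$.

## B. Cycles and Escape for the Core Map

### B.1 Proof of Proposition 3.1

By complex conjugation, take the angle to be $+\Theta$. Then $d_l/w_l=e^{-i\Theta}/\rho$, so $w_l^+=\lambda e^{-i\phi}w_l$. Each $d_l$ is multiplied by $e^{i(L-1)\phi}=-1$, and the next step undoes the first.

Put
$$\beta_1=\mathrm{Re}(d_l/w_l)=\lambda\cos\phi-1,\qquad\beta_2=\mathrm{Re}(-d_l/w_l^+)=\lambda^{-1}\cos\phi-1.$$
To first order, the perturbation $(id_jx_j)_j$ changes $\arg w_j$ by $\beta_1x_j$. It therefore changes $d_l$ by $-id_l\beta_1\sum_{j\ne l}x_j$. The same computation applies to the second step, with $\beta_2$. Writing $Z=\mathbf 1\mathbf 1^\top-I$, we get
$$M_*=(I-\beta_2Z)(I-\beta_1Z).$$
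The eigenvalues $-1$ and $L-1$ of $Z$ give $\cos^2\phi$ and $m(\lambda)$, respectively. ∎

### B.2 Proof of Lemma 6.3

By Lemma 5.1, any fixed number of rescaled iterates converge to the core orbit as $(w,a,\eta)\to(w^0,0,0)$ and the noise vanishes. It remains to control the later steps.

**Part 1.** Put $u_0=(1-\varepsilon/2)^L$. For small $\eta$, every factor has norm at most $(1-\varepsilon/2)\sigma_2^{1/L}$ over the time range of Definition 4.1. So $\det E>0$ there if the noise is small. Moreover,
$$\mathrm{cf}(E)=\mathrm{cf}(Y)\,(1-ue^{i\Theta})+O(\nu+\|\Xi\|),\qquad u=\frac{\prod_l\eta\rho_l}{\mathrm{cf}(Y)}\in[0,u_0].$$
For $0\le\Theta\le1$, we have $0\le-\arg(1-ue^{i\Theta})\le u\Theta/(1-u)$. For $|\Theta|\le1$, Lemma 5.1 therefore gives
$$\psi_l=\kappa\Theta+\chi_l,\qquad1\le\kappa\le\frac1{1-u_0},\qquad\chi_l=O(\nu+\|\Xi\|).$$

Fix a small $\delta>0$. Consider the region where $|\Theta|\le\delta$ and all $\rho_l\ge L/(1-u_0)$. In this region $|\chi_l|\le\delta$, provided $a$ and the noise are small enough.

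Write $\Phi(\rho_l,\psi_l)=c_l\psi_l$, where $0\le c_l\le1/\rho_l$. Then $\bar c=\sum_lc_l$ satisfies $\bar c\kappa\le1$, so
$$|\Theta^+|\le(1-\bar c\kappa)\delta+\bar c\delta\le\delta,\qquad\rho_l^+\ge\rho_l+\cos\psi_l\ge\rho_l+1-O(\delta^2).$$
The region is thus invariant over our time range. The core orbit enters its interior in finite time, and hence the run enters it too.

The singular values $\eta(\rho_l\pm|a_l|)$ of each factor are consequently $\eta k+O(\delta^2)+O_\delta(\eta)$. The same holds for $\sigma_i(W)^{1/L}$, because
$$\prod_l\sigma_2(W_l)\le\sigma_i(W)\le\prod_l\sigma_1(W_l).$$
Choose $\delta$ small, and then $\eta$ small.

**Part 2.** Let $w^*$ be a point of the limiting cycle. Near this cycle, the parameter $q=(a,\eta^L)$ is constant along the run. The algorithm has the form $F_q(w)=w+d(w,q)$, where each $d_l$ is smooth and has modulus one.

Near $(w^*,0)$, define a smooth defect $\zeta(w,q)\in\mathbb R^L$, vanishing at $(w^*,0)$, by
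$$d_l(F_q(w),q)=-d_l(w,q)\,e^{i\zeta_l}.$$
Then $F_q^2(w)-w=B(w,q)\zeta(w,q)$. Here $B$ is diagonal, with smooth entries $d_l(1-e^{i\zeta_l})/\zeta_l$, and its value at $(w^*,0)$ is $B_*=\mathrm{Diag}(-id_l)$.

Integrating $D_w\zeta$ along the segment from $w$ to $F_q^2(w)$ gives
$$\zeta(F_q^2(w),q)=M(w,q)\,\zeta(w,q),$$
where $M$ is continuous and $M(w^*,0)=I+(D_w\zeta)B_*$. On the other hand, $DF_0^2(w^*)=I+B_*D_w\zeta$. Hence $DF_0^2(w^*)B_*=B_*M(w^*,0)$, which identifies $M(w^*,0)$ with $M_*$.

Since $\|M_*\|<1$, we have $\|M\|\le\mu<1$ on a neighborhood of $(w^*,0)$. While the even iterates remain there, the defect decays geometrically. Their total displacement is then $O(|\zeta_0|/(1-\mu))$, where $\zeta_0$ is the initial defect. A run that comes close enough to $(w^*,0)$ therefore stays near it and converges. Its factor norms are at most $\eta(L/2+1)\le\eta L$ at all times. ∎

In both parts, all gradients are invertible during the steps considered.

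### B.3 Proof of Lemma 6.4

By symmetry, let $0\le\Theta\le\pi/2$. For $\rho\ge1$,
$$\frac{\sin\Theta}{1+\rho}\le\Phi(\rho,\Theta)\le\frac{\Theta}{1+\rho}.$$
The lower bound follows from $\sin\Phi=\sin\Theta/R$. The upper bound follows from $\partial_\Theta\Phi=(1+\rho\cos\Theta)/R^2\le1/(1+\rho)$. Hence
$$-\frac\Theta2\le\Theta^+\le\Big(1-\frac{2}{\pi(1+\rho_1)}\Big)\Theta.$$
The radii increase, so the hypotheses persist. Since $\rho_1(k)\le\rho_1(0)+k$ and the harmonic series diverges, $\Theta\to0$.

Every escaping orbit eventually satisfies the hypotheses strictly. This proves openness. ∎

### B.4 Proof of Lemma 6.5

We first record an identity. If $\rho^+=R(\rho,\theta)$ and $\phi=\Phi(\rho,\theta)$, then conjugating $\rho^+e^{i\phi}=\rho+e^{i\theta}$ and rearranging gives
$$\rho^++e^{i(\pi-\theta+\phi)}=\rho e^{i\phi}.\tag{8}$$

By symmetry, assume $\Theta(0)>0$. Put $\theta_k=(-1)^k\Theta(k)$ and $\phi_l(k)=\Phi(\rho_l(k),\theta_k)$. Then (2) becomes
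$$\theta_{k+1}=\sum_l\phi_l(k)-\theta_k,\qquad\rho_l(k+1)=R(\rho_l(k),\theta_k).\tag{9}$$

**The angle.** The map $f(\theta)=K\sin\theta-\theta$ exchanges $\theta_*$ and $\pi-\theta_*$. Write $\theta_k^*$ for this orbit, with $\theta_0^*=\theta_*$. Its multiplier is
$$m_K=1-K^2\cos^2\theta_*=1+\pi^2-K^2\in[0,1).$$

Let $n\le\infty$ be the first time at which some radius is farther than $\sqrt L$ from $L/K$. Up to time $n$, we have $\theta_{k+1}=f(\theta_k)+O(L^{-1/2})$. The map $f\circ f$ sends every small closed interval centered at $\theta_*$ into its interior. So, given $\delta_1>0$, there is $\delta>0$ such that $|\theta_k-\theta_k^*|\le\delta_1$ up to time $n$, for all large $L$. The estimates below refer to this time range, and $o(1)$ refers to $L\to\infty$.

**The spread.** For $\rho$ between the smallest and largest radius, $\sin\Phi=\sin\theta_k/R\ge c/L$. Hence
$$0\le\partial_\rho R=\cos\Phi\le1-c'/L^2.$$
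It follows that $\Delta(k+1)\le(1-c'/L^2)\Delta(k)$, and so
$$\sum_k\Delta(k)/L^2=O(A).\tag{10}$$
Since $\partial_\rho\Phi=-\sin\theta/R^2$, we also have $|\phi_j(k)-\phi_l(k)|=O(\Delta(k)/L^2)$.

**The defect.** Put $\zeta_l(k)=\sum_{j\ne l}\phi_j(k)-\pi$, which is $O(\delta_1)+o(1)$. In step $k$, the direction $d_l$ turns by $\pm(\pi+\zeta_l(k))$. Thus
$$|w_l(k+2)-w_l(k)|\le|\zeta_l(k)|.\tag{11}$$

By (9), $\theta_{k+1}-\zeta_l(k)=\pi-\theta_k+\phi_l(k)$. So (8) gives
$$\phi_l(k)=\Phi\big(\rho_l(k+1),\,\theta_{k+1}-\zeta_l(k)\big).$$
The mean value theorem, with $\partial_\theta\Phi=(1+\rho\cos\theta)/R^2$, now yields
$$\phi_j(k+1)-\phi_j(k)=\frac1L\big(K\cos\theta_{k+1}^*+O(\delta_1)+o(1)\big)\zeta_j(k).$$
Sum over $j\ne l$ and use $\zeta_j-\zeta_l=\phi_l-\phi_j$. We get
$$\zeta_l(k+1)=\big(1+K\cos\theta_{k+1}^*+O(\delta_1)+o(1)\big)\zeta_l(k)+O(\Delta(k)/L^2).$$

Two consecutive coefficients multiply to $m_K+O(\delta_1)+o(1)$. For small $\delta_1$, there is thus a constant $\mu<1$ such that, for all large $L$,
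$$|\zeta_l(k+2)|\le\mu|\zeta_l(k)|+O(\Delta(k)/L^2).$$
By (10), $\sum_{k<n}|\zeta_l(k)|=O(1+A)$. By (11), the radii stay within $O(1+A)$ of $L/K$ up to and including time $n$. For large $L$, this forces $n=\infty$ and keeps all radii below $L/2$.

**The limit.** By (11), the even and odd iterates converge. In the limit $\Delta=0$ and $\zeta=0$, so every $\phi_l$ equals $\pi/(L-1)$. The limit is therefore a cycle of Proposition 3.1. In Appendix B.1, $\beta_1$ and $\beta_2$ are the values of $\cos\Theta/\rho$ at its two points. Hence
$$m(\lambda)=\big(1-(L-1)\beta_1\big)\big(1-(L-1)\beta_2\big)=m_K+O(\delta_1)+o(1),$$
and the cycle is attracting. ∎

### B.5 Proof of Lemma 6.6

Take $K=3.2$ and $n=\lfloor L/K\rfloor$. We use the recursion (9), with initial radii $(1,\dots,1,2)$.

Suppose $k<n$ and $\theta_0,\dots,\theta_k\in[0,\theta_*]$. The radii at time $k$ then lie in $[1,k+2]$, so
$$\theta_{k+1}\ge\Big(\frac L{n+2}\cdot\frac{\sin\theta_*}{\theta_*}-1\Big)\theta_k.$$
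The coefficient tends to $\pi/\theta_*-1>1$. For large $L$, it exceeds an absolute constant $\Lambda>1$.

We choose numbers $s_0>s_1>\dots>s_n>0$ with two properties. First, $\theta_0\in[0,s_k]$ implies $\theta_0,\dots,\theta_k\in[0,\theta_*]$. Second, $\theta_0=s_k$ gives $\theta_k=\theta_*$.

Start with $s_0=\theta_*$. Given $s_k$, the angle $\theta_{k+1}$ is a continuous nonnegative function of $\theta_0\in[0,s_k]$. It vanishes at $0$ and exceeds $\theta_*$ at $s_k$. Let $s_{k+1}$ be the first point at which it equals $\theta_*$.

Put $\theta^\circ=s_n$. Along its orbit, $\theta_k\le\theta_*\Lambda^{k-n}$ for $k\le n$. Thus $\sum_{k<n}(1-\cos\theta_k)=O(1)$. In step $k$, each radius gains between $\cos\theta_k$ and $1$. Therefore $\rho_l(n)=L/K+O(1)$ and $\theta_n=\theta_*$, and Lemma 6.5 applies. ∎

## C. Proofs of the Full-Batch Theorems

**Decoupling.** Suppose $Y=\sigma I$ and every factor is a positive multiple of an orthogonal matrix $O_l$, with $\Omega=O_{L:1}\in SO(r)$. A change of hidden coordinates makes $O_l=I$ for $l<L$ and $O_L=\Omega$. Conjugating all factors by one orthogonal matrix then splits $\Omega$ into planar rotations, plus an entry $1$ if $r$ is odd. Since $\mathcal T$ acts blockwise, the blocks evolve independently under (3).

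### C.1 Proof of Theorem 6.1

For invertible $N_l$, the rescaled state $(W_l(2)/\eta)_l$ is jointly continuous in the $N_l$, $\gamma/\eta$, $\eta$ and the noise, near the point where the last three vanish. At that point it equals $(O_1,\dots,O_{L-1},2O_L)$, where
$$O_L=\mathcal T(YN_{L-1:1}^\top),\qquad O_l=\mathcal T\big(N_{L-1:l+1}^\top O_L^\top YN_{l-1:1}^\top\big).\tag{12}$$
For $r=2$, this is a core state with radii $(1,\dots,1,2)$.

**Part 1.** If $L=2$, then $O_1=O_2^\top$. So $\Theta=0$, and the orbit escapes.

Let $L=3$. Then $e^{i\Theta}$ is a real-analytic function of $(N_1,N_2)$ on the connected set where both determinants are positive. It equals $1$ at $N_1=N_2=I$, so $\Theta\ne\pi$ almost surely.

Since $\Phi(1,\Theta)=\Theta/2$, the next state has positive radii and angle $-\Phi(2,\Theta)\in[-\pi/6,\pi/6]$. For angles $|\theta|\le\pi/2$, the value $\Phi(\rho,\theta)$ lies between $0$ and $\theta$, and $R(\rho,\theta)\ge1$. One more step thus gives radii at least one and an angle in $[-\pi/3,\pi/3]$. The orbit escapes by Lemma 6.4.

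In both cases, Lemma 6.3 and dominated convergence give the claim. The first two steps shift $\eta k$ by only $2\eta$.

**Part 2.** Take $\theta^\circ$ from Lemma 6.6, and put
$$s=\sqrt{\sin\theta^\circ},\qquad P=[1,\,ise^{i\theta^\circ}],\qquad Q=[1,\,s].$$
Both matrices are symmetric positive definite, and $Q$ is diagonal. Define the seed $N^\circ$ by
$$N_1=Y^{-1},\qquad N_2=\dots=N_{L-3}=I,\qquad N_{L-2}=P^{-1},\qquad N_{L-1}=QP.$$
Then $N_{L-1:1}=QY^{-1}$, and (12) gives:

- $O_L=\mathcal T(Q)=I$ and $O_1=\mathcal T(QY)=I$;
- $O_l=\mathcal T(Q)=I$ for $2\le l\le L-3$;
- $O_{L-2}=\mathcal T(PQ)$ and $O_{L-1}=\mathcal T(P^{-1})=I$.

Moreover,
$$\mathrm{cf}(PQ)=1+ie^{i\theta^\circ}\sin\theta^\circ=e^{i\theta^\circ}\cos\theta^\circ.$$
So $\Theta=\theta^\circ$, and the core orbit is captured.

By continuity and Lemma 6.3, there are an open ball $\mathcal N$ about $N^\circ$ and constants $\delta,\eta_0>0$ with the following property. The run is trapped whenever $\eta\le\eta_0$ and $(W_l(0))_{l<L}\in\gamma'\mathcal N$ for some $0<\gamma'\le\delta\eta$. For $\gamma\le\eta$, take $\gamma'=\delta\gamma$. We may then set
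$$p=\mathbb P\big((N_l)_l\in\delta\mathcal N\big)>0.$$

**Part 3.** Consider the seed $(N_l^\circ\oplus I_{r-2})_l$, with $N^\circ$ built for the target $\sigma I_2$. For this seed, $\Omega=O_{L:1}$ is the direct sum of the rotation by $\theta^\circ$ and the identity. For all nearby seeds, $\Omega$ lies in $SO(r)$, with one rotation angle near $\theta^\circ$ and all others near zero.

At $\gamma=0$, the run from time $2$ decouples into blocks. By Lemma 6.3, the first block is trapped for small $\eta$. The other planar blocks escape under the core map, because the angle zero escapes and the escaping set is open. By Lemma 6.3, their singular values at step $\lfloor t/\eta\rfloor$ tend to $t^L$. In a scalar block, every factor gains $\eta$ per step, which gives the same limit.

All gradients are invertible from time $2$ up to this step. The iterates therefore converge to those of the decoupled run as $\gamma\to0$. ∎

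### C.2 Proof of Theorem 6.2

The product $O_{L:1}$ is uniform on $SO(r)$. Its rotation angles have atomless laws that do not depend on $L$. By decoupling, Lemma 6.3 and Fatou's lemma, it suffices to prove the following statement.

*Start the core map with all radii equal to $L/K$. For all but countably many $\Theta(0)\in(0,\pi)$, the orbit escapes (Part 1) or is captured (Part 2) once $L$ is large enough.*

Let $f(\theta)=K\sin\theta-\theta$. For fixed $k$, the common radius $\rho(k)$ is within $k$ of $L/K$. As $L\to\infty$, the angle $|\Theta(k)|$ tends to the $k$-th iterate of $|f|$ at $\Theta(0)$.

**Part 1.** For $\theta\in[\pi/2,\pi)$, we have $0<K\sin\theta<2\theta$, so $|f(\theta)|<\theta$. Some iterate of $|f|$ is thus below $\pi/2$. For large $L$, there is consequently a time $n$ with
$$|\Theta(n)|<\pi/2,\qquad\rho(n+1)\ge\rho(n)\ge L/\pi+2.$$

Consider a state with $L/\pi+2\le\rho\le2L$ and $0\le\Theta\le7/4$. Negative angles are symmetric. Put $\phi=\Phi(\rho,\Theta)$. Since $\phi\le\sin\Theta/(\rho-1)$, we have $L\phi\le\pi\sin\Theta$ and $L\phi<\pi$. Also,
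$$\max_{0\le\theta\le\pi}(\pi\sin\theta-\theta)=\sqrt{\pi^2-1}-\arccos(1/\pi)<7/4.$$
So $\Theta^+=\Theta-L\phi$ again satisfies $|\Theta^+|\le7/4$.

We claim that $|\Theta^+|<\pi-\Theta$. This is equivalent to $2\Theta-\pi<L\phi<\pi$. The left inequality is clear for $\Theta<\pi/2$. Otherwise,
$$L\phi\ge\frac{L\sin(7/4)}{2L+1}>0.4>\frac72-\pi.$$

The function $R$ is strictly decreasing in its angle on $[0,\pi]$. So the claim and (8) give $\rho^{++}>\rho$. By compactness, this two-step gain is bounded below on the set of states considered. The radius therefore stays above $L/\pi+2$ until it exceeds $2L$, which it does in finite time, with $|\Theta|\le7/4$.

Consider the first such time $k\ge n$. If $|\Theta|\le\pi/2$, Lemma 6.4 applies. Otherwise $k>n$, so $\rho\le2L+1$ and $0.39<L|\phi|<1$. The next angle then lies in $[-\pi/2,\pi/2]$, and Lemma 6.4 applies there.

**Part 2.** By Lemma 6.5, it suffices to show that all but countably many orbits of $|f|$ converge to the cycle $\{\theta_*,\pi-\theta_*\}$.

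The function $f$ is concave on $[0,\pi]$, with maximum at $\theta_c=\arccos(1/K)<1.27$. Since $2.97<\sqrt{K^2-1}\le\pi$,
$$f(\theta_c)=\sqrt{K^2-1}-\theta_c\in(\theta_c,\,\pi-\theta_c].$$
We also have the identity
$$f(f(\theta))-\theta=K\big(\sin f(\theta)-\sin\theta\big).\tag{13}$$
It gives $f(f(\theta_c))\ge\theta_c$. So $\mathcal I=[\theta_c,f(\theta_c)]$ is invariant, and $f$ is decreasing on it.

On $(0,\theta_c]$ we have $\theta<f(\theta)\le f(\theta_c)$. On $[f(\theta_c),\pi)$ we have $|f(\theta)|<\theta$. Hence every orbit of $|f|$ in $(0,\pi)$ enters $\mathcal I$ or lands on $0$.

On $\mathcal I$, the map $f\circ f$ is increasing, so its orbits converge to fixed points. By (13), such a point satisfies $f(\theta)=\theta$ or $f(\theta)=\pi-\theta$. The second equation says $K\sin\theta=\pi$, which gives the desired cycle.

The first equation has a unique solution in $\mathcal I$. It exceeds $\pi/2$, because $f(\pi/2)>\pi/2$. Thus $f'<-1$ there, and an orbit can converge to it only by landing on it. Since $|f|$ is finite-to-one, only countably many orbits land on this point or on $0$. ∎
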